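# The Price of Learning in Adaptive Stabilisation of Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a stochastic stability guarantee survives when the parameter of a discrete-time, linearly parameterised nonlinear system must be learned online. The parameter lies in a known compact set $\Theta$. For each of its values, a given policy satisfies a geometric drift inequality in some region, with a Lyapunov function comparable to one function $V$. We assume a growth condition relative to $V$, and Gaussian noise (sub-Gaussian noise for a class of Lyapunov functions). If $V\ge\ell$ outside the region and the parameter is known, the exit probability is $O(1/\ell)$ per step. We construct a certainty equivalence controller, needing no excitation, for which it is $O(\ell^{-c})$ for every $c<1/(1+\rho(\Theta))$. The index $\rho(\Theta)$ vanishes exactly when $\Theta$ is convex and never exceeds the number of basis functions. For every $\Theta$, no controller design can guarantee a larger exponent over this class of systems. For bounded basis functions, Gaussian noise and rarely switching parameters, we also identify the optimal exponent of each individual system with that of a game of perfect information. The optimal exponent is computed in two examples with constant parameters.

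## 1 Introduction

An adaptive controller must keep a system stable during the same run in which it finds out what the system is. When the system can be controlled only inside some region, for instance because its actuators saturate, a stretch of unlucky noise can both mislead the estimator and push the state out of reach. The natural measure of the controller is then the probability that the state is lost. The natural benchmark is the same probability when the parameter is known.

Much of the theory of stochastic adaptive control, from [1] onwards, gives almost sure or time-averaged statements for globally stabilisable plants. Critical growth rates for nonlinear plants are known [2,3], and recent results treat nonlinear parameterisations without excitation [4,5]. Such statements do not quantify rare events. Robust adaptive predictive control [6] excludes these events altogether, but it needs bounded noise and a plan that is safe for all candidate parameters at once.

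The closest work to ours is the framework of Siriya, Zhu, Nešić and Pu [7], which combines least squares with a family of regionally stabilising policies. Related bounds for input-constrained linear systems are given in [8,9]. The regional guarantee of [7] assumes excitation and a margin against estimation errors. It is also conditional on a race: a bound on the convergence time of the estimate must be smaller than a bound on the time at which the state may leave the region. Its authors observe that this analysis is conservative. It leaves open how small the failure probability can be made, what governs it, and whether certainty equivalence can attain it.

Exact limits are known in neighbouring problems. These include escape probabilities for known models [10], a Bayesian problem with unknown input sign [11], minimax gains and peaks for uncertain linear systems [12,13,14], and ruin probabilities for multi-armed bandits [15]. We are not aware of such a limit for the nonlinear problem of [7]. Our contributions are the following.

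Firstly, we attach to each compact parameter set $\Theta$ an index $\rho(\Theta)\in[0,d]$, where $d$ is the number of basis functions. Suppose that every parameter has a policy with a geometric drift inequality, that the Lyapunov functions are comparable, and that the noise and growth conditions of Section 2.2 hold. We give an estimator under which certainty equivalence retains every fraction below $1/(1+\rho(\Theta))$ of the known-parameter exponent. The result is non-asymptotic and holds both regionally and globally. It needs no excitation, no margin and no race condition.

Secondly, we prove that this fraction is optimal for every $\Theta$, among all causal controllers, in the worst case over systems satisfying the assumptions. In this sense, learning costs nothing in the exponent if and only if $\Theta$ is convex. Two convex pieces, as arise from an unknown control direction, cost at most a square root of the probability. With $d$ basis functions the worst cost is a $(d+1)$th root.

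Thirdly, we consider individual systems. We give a drift condition that credits an input for the information it produces. For Gaussian noise, bounded basis functions and a parameter that may switch rarely, we prove that the corresponding perfect-information game has exactly the exponent of the adaptive problem.

Finally, we find the optimal exponent for a class of input-constrained linear systems, and for an exponentially unstable scalar plant with unknown control direction.

Several ingredients come from elsewhere. Geometric means of likelihoods go back to Chernoff [16]. The estimator uses online gradient descent [17] in the spirit of Blackwell approachability [18], together with the confidence sets and determinant-doubling epochs of [19]. Moving an estimate within its covariance ellipsoid to reach a controllable model is an idea of Lozano and Zhao [20]. The bound $\rho\le d$ is akin to the information ratio bound of [21], and the information credit is akin to that of [22]. Changes of measure to a learned model appear in [23], and their combination with Hölder's inequality for rare events in [24].

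Section 2 describes the problem, the controller and the assumptions. Section 3 states the results, and Section 4 treats the examples. Proofs are in Section 5, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean and induced norms, $|\cdot|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Pairs of matrices carry the Frobenius inner product and its norm. The vector $\xi$ has law $\mathcal N(0,I_n)$, and $\mathbf E$ integrates over $\xi$ only. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to the closed loop with parameter $\theta$, and the subscript is dropped for the true parameter. The constant $C$ may change from line to line.

## 2 Problem Setup and Framework

### 2.1 Stochastic System and Adaptive Control Framework

Consider the system
$$X_{t+1}=g_{\theta_*}(X_t,U_t)+W_{t+1},\qquad g_\theta(x,u):=f(x,u)+\theta^\top\psi(x,u),\tag{1}$$
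with $X_0=x_0\in\mathbb R^n$ and inputs in a Borel set $\mathbb U$. The Borel maps $f$ and $\psi$ take values in $\mathbb R^n$ and $\mathbb R^d$, and are known. The parameter $\theta_*$ is an unknown element of a known nonempty compact set $\Theta\subset\mathbb R^{d\times n}$.

A *controller* chooses $U_t$ as a Borel function of $X_0,\dots,X_t$ and of a random seed independent of the noise. Let $\mathcal F_t$ be generated by any seeds and $W_1,\dots,W_t$. We put $Z_t:=\psi(X_t,U_t)$ and $Y_t:=X_{t+1}-f(X_t,U_t)$, so that $Y_t=\theta_*^\top Z_t+W_{t+1}$. The state should stay in a Borel region $\mathcal X\ni x_0$, possibly $\mathbb R^n$, and we set $T_{\rm exit}:=\inf\{t:X_t\notin\mathcal X\}$.

Our estimator tracks the first two moments of a distribution on $\Theta$. Define
$$\phi(\theta):=(\theta,\theta\theta^\top),\qquad \mathcal M(\Theta):=\operatorname{conv}\phi(\Theta).$$
The set $\mathcal M(\Theta)$ is compact. Each *moment pair* $m=(\mu,M)\in\mathcal M(\Theta)$ equals $\int\phi\,d\pi$ for some finitely supported distribution $\pi$ on $\Theta$. We always write $\Sigma:=M-\mu\mu^\top$. Then $z^\top\Sigma z=\int|(\theta-\mu)^\top z|^2d\pi$ measures how much the candidate models disagree at the regressor $z$.

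The mean $\mu$ need not belong to $\Theta$, and it may describe a system that cannot be controlled. The following index measures how far it must be moved.

**Definition 1** (Non-convexity index). $\rho(\Theta)$ is the least $\rho\ge0$ such that, for every $m\in\mathcal M(\Theta)$, some $\theta\in\Theta$ satisfies
$$(\theta-\mu)(\theta-\mu)^\top\preceq\rho\,\Sigma.\tag{2}$$
The *point estimate* $\hat\theta(m)$ is the lexicographically smallest such $\theta$ for $\rho=\rho(\Theta)$.

The least value exists by Proposition 1 below and compactness.

The basic recursion takes a nonempty compact set $\mathcal C$ in the unit Frobenius ball, a step size $\eta>0$ and a dwell time $\tau\in\mathbb N$. Let $\Pi$ be the projection onto $\mathcal M(\mathcal C)$. Starting from $\Pi(0)$, the pair $m$ is held for $\tau$ steps and then updated by
$$m\leftarrow\Pi\Big(m-\eta\sum\nabla_t\Big),\qquad\nabla_t:=\big(-Z_tY_t^\top,\ \tfrac12Z_tZ_t^\top\big),\tag{3}$$
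where the sum runs over those $\tau$ steps. This is gradient descent on the linear loss
$$\langle\nabla_t,m\rangle=\tfrac12\big(|Y_t-\mu^\top Z_t|^2+Z_t^\top\Sigma Z_t-|Y_t|^2\big).\tag{4}$$
To handle unbounded basis functions, we run (3) in coordinates supplied by least squares.

**Algorithm 1.** The inputs are $f,\psi,\Theta$, a Borel policy $\bar\alpha:\mathbb R^n\times\mathcal M(\Theta)\to\mathbb U$ and a Borel function $V\ge1$.

1. *Start a window.* At the current state $x$, set $N:=\max\{1,\lceil(\ln V(x))^{1/16}\rceil\}$ and discard all earlier data. After exactly $N^8$ time steps, return to this line.
2. *Start an epoch.* From the data of the current window, compute $G:=I+\sum Z_sZ_s^\top$ and $\check\theta:=G^{-1}\sum Z_sY_s^\top$. Keep them fixed during the epoch, and put
$$\theta':=N^{-9/2}G^{1/2}(\theta-\check\theta),\quad Z_t':=N^{9/2}G^{-1/2}Z_t,\quad Y_t':=Y_t-\check\theta^\top Z_t.$$
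3. *Estimate and control.* Start (3) afresh on $\mathcal C:=\{\theta':\theta\in\Theta,\ |\theta'|_F\le1\}$, with data $(Y_t',Z_t')$, $\eta=N^{-6}$ and $\tau=N$. Replace $\nabla_t$ by zero when $|Z_t'|>N$. Let $m_t\in\mathcal M(\Theta)$ be the current pair written in the original coordinates, or a fixed pair if $\mathcal C$ is empty. Apply $U_t=\bar\alpha(X_t,m_t)$.
4. *End the epoch* and return to line 2 once the sum of $Z_t^\top G^{-1}Z_t$ over the epoch exceeds $1$.

Note that $Y_t'=\theta_*'^\top Z_t'+W_{t+1}$. The quantities $(\mu-\theta_*)^\top Z_t$ and $Z_t^\top\Sigma Z_t$ are the same in both coordinate systems. The selections and projections above are Borel, since the sets involved are compact and depend measurably on their arguments.

### 2.2 Standing Assumptions

The state is scaled so that the noise has variance proxy one.

**Assumption 1** (Noise). The $W_t$ are i.i.d., and one of the following holds.

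1. $W_t\sim\mathcal N(0,I_n)$.
2. $\mathbb E e^{\langle a,W_t\rangle}\le e^{|a|^2/2}$ for all $a$, and each function $V$, $V_\theta$, $V_m$ used below has the form $x\mapsto\int e^{\langle p,x\rangle}\nu(dp)$ for some positive measure $\nu$.

The second case includes bounded noise, with Lyapunov functions such as $\cosh(qx)$ or sums of exponentials adapted to a polytope.

The next assumption plays the role of the growth conditions in [7]. When $V$ grows exponentially, it admits polynomial basis functions.

**Assumption 2** (Growth). There are a Borel function $V:\mathbb R^n\to[1,\infty)$ and constants $\kappa\ge1$, $k\ge0$ such that, for all $x\in\mathcal X$, $u\in\mathbb U$ and $\theta\in\Theta$,
$$\mathbf EV(g_\theta(x,u)+\xi)\le\kappa V(x),\qquad|\psi(x,u)|\le\kappa(1+\ln V(x))^k.$$

## 3 Main Results

Section 3.1 finds the best exponent that can be guaranteed from a known-parameter design. Section 3.2 concerns the best exponent of a given system.

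### 3.1 Stability under Certainty Equivalence and Its Optimality

We first record the size of the index.

**Proposition 1.**

1. $\rho(\Theta)\le d$.
2. If $\Theta$ is a union of $j$ compact convex sets, then $\rho(\Theta)\le j-1$.
3. $\rho(\Theta)=0$ if and only if $\Theta$ is convex.
4. For $n=1$, every non-convex $\Theta$ has $\rho(\Theta)\ge1$. The unit sphere and $\{-1,1\}^d$ have $\rho(\Theta)=d$.

Next, we assume that each model could be stabilised in $\mathcal X$ if it were known.

**Assumption 3** (Known-parameter drift). There are Borel maps $(x,\theta)\mapsto\alpha(x,\theta)\in\mathbb U$ and $(x,\theta)\mapsto V_\theta(x)$, and constants $\lambda\in(0,1)$, $b\ge0$, such that $V\le V_\theta\le\kappa V$ and
$$\mathbf EV_\theta\big(g_\theta(x,\alpha(x,\theta))+\xi\big)\le\lambda V_\theta(x)+b\qquad(x\in\mathcal X,\ \theta\in\Theta).$$

The policy $\alpha(\cdot,\theta)$ need not stabilise any model other than $\theta$, and no continuity is required.

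**Theorem 1** (Stability bound). *Let Assumptions 1–3 hold, and put $c_*:=1/(1+\rho(\Theta))$. Run Algorithm 1 with $\bar\alpha(x,m)=\alpha(x,\hat\theta(m))$. For every $c\in(0,c_*)$ there are $K<\infty$ and $\lambda_1\in(0,1)$, depending only on $c,\Theta,\kappa,k,\lambda,b$, such that for all $\theta_*\in\Theta$, $x_0\in\mathcal X$ and $t\ge0$,*
$$\mathbb E\big[V(X_t)^c\,\mathbf 1_{\{T_{\rm exit}\ge t\}}\big]\le K\big(\lambda_1^tV(x_0)^{c_*}+1\big).\tag{5}$$
*If $V\ge\ell>0$ outside $\mathcal X$, then for every horizon $T$,*
$$\mathbb P(T_{\rm exit}\le T)\le K\big(V(x_0)^{c_*}+T\big)\,\ell^{-c}.\tag{6}$$

With $\theta_*$ known, iterating Assumption 3 gives (5) and (6) with $c=c_*=1$. Learning therefore multiplies the required value of $\ln\ell$ by $1+\rho(\Theta)$, to leading order.

If $\mathcal X=\mathbb R^n$ and $V(x)\ge e^{q|x|}$ with $q>0$, Markov's inequality turns (5) into a high probability stability bound. For each $t$, with probability at least $1-\delta$,
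$$|X_t|\le\frac1{cq}\ln\frac{K(\lambda_1^tV(x_0)^{c_*}+1)}{\delta}.$$

The next result shows that the loss in the exponent is unavoidable.

**Theorem 2** (Optimality for every parameter set). *Let $\Theta\subset\mathbb R^{d\times n}$ be nonempty and compact, and let $c>1/(1+\rho(\Theta))$. There is a system (1), with Gaussian noise, finite $\mathbb U$, bounded $\psi$ and $x_0=0$, that satisfies Assumptions 1–3 on $\mathbb R^n$ with $V_\theta(x)=V(x)=e^{q|x|}$ for some $q>0$, and has the following property. For some $\epsilon>0$, all large integers $r$ and every controller,*
$$\sup_{\theta\in\Theta}\mathbb P_\theta(|X_r|\ge r)\ge e^{-(c-\epsilon)qr}.\tag{7}$$
*Moreover, for every controller there is $\theta\in\Theta$ with $\sup_t\mathbb E_\theta V(X_t)^c=\infty$.*

Thus (5) fails for this $c$ under any controller. So does (6), as one sees from $\mathcal X=\{|x|<r\}$, $T=r$ and $r\to\infty$. Certainty equivalence with a suitable estimator is consequently optimal in the worst case, even against controllers that probe deliberately.

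**Remark 1.** Theorem 1 and the results of [7] do not contain one another. In [7], no parameter set is known and only the true model needs a Lyapunov function. The estimates converge there, and invariance for all time is obtained when a robustly invariant set exists. We need $\Theta$ and Assumption 3, and we claim no convergence of estimates. The horizon in (6) is unavoidable, since Gaussian noise eventually leaves every bounded region. Our constant $K$ is large, and only the exponent is claimed to be sharp.

### 3.2 The Exponent of a Given System

The lower bound in Theorem 2 rests on the following inequality.

**Lemma 1.** *Let the noise be Gaussian, and let the distribution $\pi$ on $\Theta$ have moment pair $m$. For every controller and every event $E$ determined by the trajectory up to time $T$,*
$$\int\mathbb P_\theta(E)\,d\pi\ \ge\ \mathbb E_\mu\Big[\mathbf 1_E\exp\Big(-\tfrac12\sum_{t<T}Z_t^\top\Sigma Z_t\Big)\Big].$$

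The noise can thus make the plant imitate the mean model $\mu$, at a cost equal to the disagreement that the inputs provoke. This suggests a drift condition that takes credit for the disagreement.

**Assumption 4** (Drift with information credit). There are Borel maps $(x,m)\mapsto\bar\alpha(x,m)\in\mathbb U$ and $(x,m)\mapsto V_m(x)$, and constants $\lambda\in(0,1)$, $b\ge0$, such that $V\le V_m\le\kappa V$ and
$$e^{-z^\top\Sigma z/2}\;\mathbf EV_m\big(g_\mu(x,u)+\xi\big)\le\lambda V_m(x)+b\tag{8}$$
for all $x\in\mathcal X$ and $m\in\mathcal M(\Theta)$, where $u=\bar\alpha(x,m)$ and $z=\psi(x,u)$.

**Theorem 3.** *Under Assumptions 1, 2 and 4, Algorithm 1 with this $\bar\alpha$ satisfies the conclusions of Theorem 1 with $c_*=1$.*

The credit in (8) is exactly right when the parameter may switch rarely. To state this, fix a horizon $T$ and any Borel set $E$ of trajectories $(X_0,U_0,\dots,X_T)$, regarded as failure.

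A *$\tau$-schedule* is a sequence that is constant on each block $[i\tau,(i+1)\tau)$. Its value is chosen at the start of the block, as a Borel function of the states and inputs so far and of an independent seed. We define three values, each an infimum over controllers of a supremum over $\tau$-schedules.

- $\delta_{\rm ad}(\tau)$: the parameter in (1) follows a schedule in $\Theta$ that is hidden from the controller, and the cost is $\mathbb P(E)$.
- $\delta_{\rm kn}(\tau)$: the same, except that the controller is told the current parameter.
- $\delta_{\rm mom}(\tau)$: a schedule $m_t$ takes values in $\mathcal M(\Theta)$, and the controller is told its current value. The plant has parameter $\mu_t$, and the cost is $\mathbb E[\mathbf 1_E\exp(-\frac12\sum_{t<T}Z_t^\top\Sigma_tZ_t)]$.

The third problem has no hidden quantity, and (8) is a drift inequality for it.

**Theorem 4** (Reduction to perfect information). *Let the noise be Gaussian, let $|\psi|\le\bar\psi$ everywhere, and let $c\in(0,1)$. There is $C$, depending only on $c,\Theta,\bar\psi$, such that whenever $\tau$ is a multiple of $\tau_0\in\mathbb N$ and $\tau\ge C\tau_0$,*
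$$\delta_{\rm mom}(\tau)\le\delta_{\rm ad}(\tau)\le e^{C(T+\tau)\sqrt{\tau_0/\tau}}\,\delta_{\rm mom}(\tau_0)^c.\tag{9}$$
*If also $c\le1/(1+\rho(\Theta))$, then (9) holds with $\delta_{\rm kn}$ in place of $\delta_{\rm mom}$.*

*Consequently, for any family of such problems indexed by $T$, with common $\Theta$ and $\bar\psi$, the exponents*
$$I_\bullet:=\lim_{j\to\infty}\ \liminf_{T\to\infty}\ -T^{-1}\ln\delta_\bullet(2^j)$$
*satisfy*
$$I_{\rm ad}=I_{\rm mom},\qquad\frac{I_{\rm kn}}{1+\rho(\Theta)}\le I_{\rm ad}\le I_{\rm kn}.$$

Theorem 4 needs no Lyapunov function. A constant parameter corresponds to $\tau\ge T$. In that case (9) still gives two bounds, but we do not claim that they match in general.

## 4 Examples

In both examples the parameter is constant and $x_0=0$.

### 4.1 Example 1: Input-Constrained Linear System

Consider
$$X_{t+1}=AX_t+BU_t+W_{t+1},\qquad|U_t|\le1.$$
Both $n\times n$ matrices are unknown. We know only that $|A|\le1$ and that the singular values of $B$ lie in $[\underline\sigma,\bar\sigma]$, with $\underline\sigma>0$. Here $f=0$ and $\psi(x,u)=(x,u)$. This is the square, one-step reachable case of the linear example in [7].

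Call $q>0$ *achievable* if some controller makes $\sup_{\theta,t}\mathbb E_\theta e^{q|X_t|}$ finite. We show that, for Gaussian noise and in every dimension, the supremum of achievable $q$ is $\underline\sigma$. If $A$ and $B$ are revealed to the controller, it is $2\underline\sigma$. Achievability holds for sub-Gaussian noise as well.

Fix $q\in(0,\underline\sigma)$. Let $V(x)=v(|x|)$ be the average of $e^{q\langle\zeta,x\rangle}$ over unit vectors $\zeta$. Then $V\ge1$, the ratio $v'/v$ increases from $0$ to $q$, and $\mathbf EV(y+\xi)=e^{q^2/2}V(y)$. Assumptions 1 and 2 follow, with $k=1$.

To verify Assumption 4 with $V_m=V$, let $\pi$ have pair $m$ and mean $(\bar A,\bar B)$. Write $\bar Ax=|\bar Ax|\zeta$ with $|\zeta|=1$. There is a unit vector $u_0$ with $\bar Bu_0=-\omega\zeta$ and $0\le\omega\le\bar\sigma$: normalise $-\bar B^{-1}\zeta$, or take a null vector if $\bar B$ is singular. Put
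$$s_\pm^2:=\int|(A-\bar A)x\pm(B-\bar B)u_0|^2d\pi,\qquad\Lambda_\pm:=\mp q\omega+\tfrac12q^2-\tfrac12s_\pm^2.$$
Since $|\bar Ax|\le|x|$, for each $\epsilon>0$ the left side of (8) at $u=\pm u_0$ is at most $e^{\Lambda_\pm+\epsilon}V(x)+C_\epsilon$. It therefore suffices to show that
$$\min(\Lambda_+,\Lambda_-)\le-\tfrac12q(\underline\sigma-q).$$
If $\omega\ge\underline\sigma$, then $\Lambda_+$ satisfies this bound. Otherwise let $w=\omega/\underline\sigma$. Completing the square gives
$$\tfrac{1+w}2s_+^2+\tfrac{1-w}2s_-^2\ge(1-w^2)\int|(B-\bar B)u_0|^2d\pi\ge\underline\sigma^2(1-w^2)^2.$$
Averaging $\Lambda_\pm$ with the same weights and using $\underline\sigma^2\ge q\underline\sigma$, we obtain
$$\min(\Lambda_+,\Lambda_-)\le\tfrac12q^2-q\underline\sigma\big(w^2+\tfrac12(1-w^2)^2\big)\le\tfrac12q^2-\tfrac12q\underline\sigma.$$
Theorem 3 now shows that every number in $(0,\underline\sigma)$ is achievable.

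Conversely, apply Lemma 1 with $\pi$ uniform on $(A,B)=(I,\pm\underline\sigma I)$. The mean model is a random walk, and $Z_t^\top\Sigma Z_t\le\underline\sigma^2$. Hence one of the two signs has
$$\mathbb P_\theta(|X_t|\ge\underline\sigma t)\ge e^{-\underline\sigma^2t/2}\,\mathbb P\big(\mathcal N(0,t)\ge\underline\sigma t\big)=e^{-\underline\sigma^2t-o(t)},$$
which excludes $q>\underline\sigma$.

For a known model we have $\omega\ge\underline\sigma$, so $\Lambda_+\le q^2/2-q\underline\sigma<0$ whenever $q<2\underline\sigma$. The model $(I,\underline\sigma I)$ has $\mathbb P(|X_t|\ge\underline\sigma t)\ge\mathbb P(\mathcal N(0,t)\ge2\underline\sigma t)$ under any input, which excludes $q>2\underline\sigma$.

If the input acts only while $|X_t|\le\bar x$, as in the piecewise affine example of [7], the same verification applies on that region. The exit probability within $T$ steps is then at most $K_q(1+T)e^{-q\bar x}$ for any chosen $q<\underline\sigma$, with $K_q$ independent of $\bar x$.

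### 4.2 Example 2: Unstable Plant with Unknown Control Direction

Consider the scalar system
$$X_{t+1}=(1+\varepsilon)X_t+\theta_*U_t+W_{t+1},\qquad|U_t|\le1,\quad\Theta=\{-1,1\},$$
with Gaussian noise. The input can overcome the instability only in $\mathcal X=(-1/\varepsilon,1/\varepsilon)$. Let $T=\lceil\varepsilon^{-2}\rceil$, and let $\delta(\varepsilon)$ be the infimum over controllers of $\max_\theta\mathbb P_\theta(T_{\rm exit}\le T)$. We show that
$$\lim_{\varepsilon\to0}-\varepsilon\ln\delta(\varepsilon)=\frac14+\frac{\ln2}2\approx0.597.\tag{10}$$

For the upper bound on $\delta(\varepsilon)$, define the decreasing function
$$p(y):=\min\{\sqrt{1+y^2}-y,\ 2(1-y)\},\qquad y\in[0,1].$$
Its two branches cross at $y=3/4$, and $\int_0^1p$ is the constant in (10). Fix $\gamma\in(0,1)$, work in the smaller region $|x|<\gamma/\varepsilon$, and set
$$\ln V(x):=\frac\gamma\varepsilon\int_0^{\varepsilon|x|}p(\min\{y,\gamma\})\,dy,\qquad\bar\alpha(x,m):=-\operatorname{sgn}(\mu)\operatorname{sgn}(x),$$
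with $\operatorname{sgn}0=1$. As $\ln V$ is 1-Lipschitz, Assumption 2 holds uniformly in $\varepsilon$.

Put $y=\varepsilon|x|$ and $q=\gamma p(y)\ge\gamma p(\gamma)$. Concavity gives $V(x')\le V(x)e^{q(|x'|-|x|)}$. Using $e^{q|x'|}\le e^{qx'}+e^{-qx'}$, the left side of (8) is at most
$$V(x)\big(e^{\Lambda}+Ce^{-2q|x|}\big),\qquad\Lambda:=q(y-|\mu|)+\tfrac12q^2-\tfrac12(1-\mu^2).$$
Since $\Lambda$ is convex in $|\mu|$, it is largest at $|\mu|=0$ or $|\mu|=1$. In both cases it is a quadratic in $q$, with leading coefficient $1/2$, that is non-positive at $0$ and at $p(y)$. Hence
$$\Lambda\le\tfrac12q\big(q-p(y)\big)\le-\tfrac12\gamma(1-\gamma)p(\gamma)^2.$$
Together with $V(x)\le e^{|x|}$, this gives Assumption 4 uniformly in $\varepsilon$. Theorem 3 yields
$$\delta(\varepsilon)\le K(1+T)\exp\Big(-\frac{c\gamma}{\varepsilon}\int_0^\gamma p\Big),$$
and $c$ and $\gamma$ may be taken arbitrarily close to $1$.

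For the lower bound, let $t_1=\lceil(\ln2)/\varepsilon\rceil$ and apply Lemma 1 with $\pi$ uniform. Under the mean model, $X_{t_1}$ is centred Gaussian with variance $(3+o(1))/(2\varepsilon)$, and $Z_t^\top\Sigma Z_t\le1$. Thus, for one of the two signs,
$$\mathbb P_\theta\Big(X_{t_1}\ge\frac3{4\varepsilon}\Big)\ge\exp\Big(-\frac1\varepsilon\Big(\frac{\ln2}2+\frac3{16}+o(1)\Big)\Big).$$
Under any input, $D_t:=X_t-1/\varepsilon$ satisfies $D_{t+1}\ge(1+\varepsilon)D_t+W_{t+1}$. On the above event we therefore have $D_T\ge0$ whenever
$$\sum_{i=1}^{T-t_1}(1+\varepsilon)^{-i}W_{t_1+i}\ge\frac1{4\varepsilon}.$$
This sum is independent of $\mathcal F_{t_1}$ and has variance $(1+o(1))/(2\varepsilon)$. It contributes a further $1/16$ to the exponent, which proves (10).

With the sign known, the same arguments with $p(y)=2(1-y)$, and with the second stage started from $D_0=-1/\varepsilon$, give the limit $1$. This plant thus retains about $60\%$ of its exponent, compared with the worst case of $1/(1+\rho(\Theta))=1/2$.

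## 5 Proofs

### 5.1 The Non-Convexity Index

**Proof of Proposition 1.** Let a finitely supported $\pi$ have pair $m$.

1. For $\theta$ in the support of $\pi$, the columns of $\theta-\mu$ lie in the range of $\Sigma$. With $\Sigma^\dagger$ the pseudo-inverse,
$$\int|(\Sigma^\dagger)^{1/2}(\theta-\mu)|_F^2\,d\pi=\operatorname{rank}\Sigma\le d.$$
Some support point has integrand at most $d$. It satisfies $|(\theta-\mu)^\top z|^2\le d\,z^\top\Sigma z$ for all $z$, which is (2).

2. One of the convex sets, say $\Theta_1$, has mass $w\ge1/j$. The conditional mean $\theta_1$ of $\pi$ on $\Theta_1$ lies in $\Theta_1$, and $\theta_1-\mu=w^{-1}\int(\mathbf 1_{\Theta_1}-w)(\theta-\mu)\,d\pi$. By the Cauchy–Schwarz inequality,
$$|(\theta_1-\mu)^\top z|^2\le\frac{1-w}w\,z^\top\Sigma z\le(j-1)\,z^\top\Sigma z.$$

3. The equality $\rho(\Theta)=0$ says that every mean $\mu$ lies in $\Theta$.

4. A non-convex compact set contains two points $\mu\pm v$ whose open segment misses it. Their uniform distribution has $\Sigma=vv^\top$. Then (2) forces $\theta=\mu+sv$ with $s^2\le\rho$, so $\rho\ge1$. For the sphere and the cube vertices, the uniform distribution has $\mu=0$ and $\Sigma=|\theta|^2I/d$, so (2) forces $\rho\ge d$. ∎

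### 5.2 Stability Guarantees

We begin with the regret bound of [17], in block form.

**Lemma 2.** *Let $m_t$ be generated by (3) from arbitrary $\nabla_t$. For every $m_*\in\mathcal M(\mathcal C)$ and every time interval that begins at the start of a block,*
$$\sum_t\langle\nabla_t,m_t-m_*\rangle\le\frac4\eta+\frac{\eta\tau}2\sum_t|\nabla_t|^2.$$

**Proof.** Let $\Gamma$ be the sum of the $\nabla_t$ over a block, or over the final partial block, and let $m^+=\Pi(m-\eta\Gamma)$. Projections are non-expansive, so
$$2\eta\langle\Gamma,m-m_*\rangle\le|m-m_*|^2-|m^+-m_*|^2+\eta^2|\Gamma|^2.$$
Sum over the blocks, using $|\Gamma|^2\le\tau\sum|\nabla_t|^2$. The set $\mathcal M(\mathcal C)$ has squared diameter at most $8$, which gives the claim. ∎

For $a\in\mathbb R^n$, write $\mathcal L_t(a):=\exp(\langle a,W_{t+1}\rangle-|a|^2/2)$. The next lemma converts regret into a change of measure. It is the source of the exponent $1/(1+\rho)$.

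**Lemma 3.** *Let $c\in(0,1)$, $\Delta\ge1$ and $\eta\tau\Delta^2\le(1-c)/4$, and let the noise satisfy $\mathbb Ee^{\langle a,W_t\rangle}\le e^{|a|^2/2}$. Suppose that $\theta_*\in\mathcal C$, $m\in\mathcal M(\mathcal C)$ and $Z_t$ are $\mathcal F_t$-measurable, with $|Z_t|\le\Delta$. Put $\bar a:=(\mu-\theta_*)^\top Z_t$ and $s^2:=Z_t^\top\Sigma Z_t$. Let $L_t$ be either*

*(i) $\mathcal L_t(a)$, where $a$ is $\mathcal F_t$-measurable and $c|a-\bar a|^2\le(1-c)s^2$; or*

*(ii) $\mathcal L_t(\bar a)e^{-s^2/2}$.*

*Then there is an $\mathcal F_{t+1}$-measurable $R_t\ge0$ such that*
$$\exp\Big(-\langle\nabla_t,m-\phi(\theta_*)\rangle+\frac{\eta\tau}2|\nabla_t|^2\Big)\le L_t^cR_t^{1-c},\qquad\mathbb E[R_t\mid\mathcal F_t]\le e^{C\eta\tau\Delta^4},$$
*where $C$ depends only on $n$ and $c$.*

**Proof.** By (4), $\exp(-\langle\nabla_t,m-\phi(\theta_*)\rangle)=\mathcal L_t(\bar a)e^{-s^2/2}$. In case (i), define $h$ by $\bar a=ca+(1-c)h$. Expanding the squares gives
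$$\mathcal L_t(\bar a)=\mathcal L_t(a)^c\,\mathcal L_t(h)^{1-c}\exp\Big(\frac{c\,|a-\bar a|^2}{2(1-c)}\Big).$$
In case (ii), put $h=\bar a$. In both cases $\mathcal L_t(\bar a)e^{-s^2/2}\le L_t^c\mathcal L_t(h)^{1-c}$. The first claim therefore holds with
$$R_t:=\mathcal L_t(h)\exp\Big(\frac{\eta\tau|\nabla_t|^2}{2(1-c)}\Big).$$

We have $|\bar a|\le2\Delta$ and $s\le\Delta$, so $|h|\le(2+\sqrt{c/(1-c)})\Delta$. Also $|\nabla_t|^2\le3\Delta^4+2\Delta^2|W_{t+1}|^2$. Let $\omega:=\eta\tau\Delta^2/(1-c)\le1/4$. The identity $e^{\omega|w|^2}=\mathbf Ee^{\sqrt{2\omega}\langle\xi,w\rangle}$ and the sub-Gaussian bound give
$$\mathbb E[R_t\mid\mathcal F_t]\le e^{3\omega\Delta^2/2-|h|^2/2}\,\mathbf Ee^{|h+\sqrt{2\omega}\,\xi|^2/2}=e^{3\omega\Delta^2/2}(1-2\omega)^{-n/2}e^{\omega|h|^2/(1-2\omega)}.$$
The right side is at most $e^{C\omega\Delta^2}$, as required. ∎

We treat Theorems 1 and 3 together. In the setting of Theorem 1, write $V_m:=V_{\hat\theta(m)}$. Put $\chi_t:=\mathbf 1_{\{T_{\rm exit}\ge t\}}$ and $b':=b/(1-\lambda)$. Note that $\chi_{t+1}$ is $\mathcal F_t$-measurable.

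For $F=V$ or $F=V_m$, Assumption 1 gives
$$\mathbb E[\mathcal L_t(a)F(y+W_{t+1})]\le\mathbf EF(y+a+\xi)\qquad(y,a\in\mathbb R^n).\tag{11}$$
This is an equality for Gaussian noise. In the other case it holds for each exponential $F(x)=e^{\langle p,x\rangle}$, and hence for their mixtures. Taking $a=0$ and using Assumption 2,
$$\mathbb E[\chi_tV(X_t)]\le\kappa^tV(x_0).\tag{12}$$

The next result says that, over a window of length $N^8$, learning costs only a factor $e^{o(N^8)}$.

**Proposition 2.** *Assume the hypotheses of Theorem 1 or Theorem 3, and let $c\in(0,c_*)$. There are $C$ and $N_0$, depending only on $c,\Theta,\kappa,k,\lambda,b$, with the following property. If the first window has $N\ge N_0$, then for $0\le j\le N^8$,*
$$\mathbb E[\chi_jV(X_j)^c]\le e^{CN^7\ln N}\big(\lambda^jV(x_0)+b'\big)^c.$$

**Proof.** Throughout, $N$ is sufficiently large.

*Step 1: a good event.* Let $G_t:=I+\sum_{s<t}Z_sZ_s^\top$, and let $\check\theta_t$ be the corresponding least squares estimate. We use [19, Theorem 1]. If $Z_s$ is $\mathcal F_s$-measurable and the scalar $w_{s+1}$ is $\mathcal F_{s+1}$-measurable and conditionally 1-sub-Gaussian, then with probability at least $1-\delta$, for all $t$,
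$$\Big|G_t^{-1/2}\sum_{s<t}Z_sw_{s+1}\Big|^2\le\ln\det G_t+2\ln(1/\delta).$$
Apply this to each coordinate of the noise with $\delta=e^{-N^9/(8n)}$. With probability at least $1-n\delta$, for all $t$,
$$|G_t^{1/2}(\check\theta_t-\theta_*)|_F\le|\theta_*|_F+\big(n\ln\det G_t+N^9/4\big)^{1/2}.\tag{13}$$

Let $\mathcal E$ be the event that $\chi_j=1$, that (13) holds, and that $\ln V(X_t)\le2N^{16}$ for all $t<j$. Since $\ln V(x_0)\le N^{16}$, Markov's inequality and (12) give
$$\mathbb P(\{\chi_j=1\}\setminus\mathcal E)\le n\delta+N^8\kappa^{N^8}e^{-N^{16}}\le(n+1)\delta.$$
By Hölder's inequality and (12),
$$\mathbb E[\chi_j\mathbf 1_{\mathcal E^{\mathsf c}}V(X_j)^c]\le\big(\kappa^{N^8}V(x_0)\big)^c\big((n+1)\delta\big)^{1-c}\le\big(\lambda^jV(x_0)\big)^c.\tag{14}$$

*Step 2: counting exceptional steps.* Call step $t$ *active* if $\theta_*'\in\mathcal C$ and $|Z_t'|\le N$. Call it *costly* if it is inactive, if $t=0$, or if $m_t\ne m_{t-1}$. Both properties are $\mathcal F_t$-measurable.

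On $\mathcal E$, Assumption 2 gives $\ln\det G_t\le C\ln N$ for $t\le j$. The right side of (13) is then at most $N^{9/2}$, so $\theta_*'\in\mathcal C$ in every epoch that starts before time $j$.

Each completed epoch at least doubles the determinant, because $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$. Hence there are $J\le C\ln N$ such epochs.

A step with $|Z_t'|>N$ has $Z_t^\top G^{-1}Z_t>N^{-7}$, so each epoch contains at most $N^7+1$ of them. The pair $m_t$ is set or updated at most $N^7+J$ times. On $\mathcal E$, there are therefore at most $CN^7\ln N$ costly steps before time $j$.

*Step 3: change of measure.* At active steps, apply Lemma 3 in the primed coordinates, with $\Delta=\tau=N$ and $\eta=N^{-6}$. For Theorem 3, use case (ii). For Theorem 1, use case (i) with $a=(\hat\theta(m_t)-\theta_*)^\top Z_t$. This is allowed because (2) gives $|a-\bar a|^2\le\rho(\Theta)s^2$, and $c\rho(\Theta)\le1-c$.

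At inactive steps, put $L_t=R_t=1$. Since $\eta\tau\Delta^4=1/N$,
$$\mathbb E\prod_{t<j}R_t\le e^{CN^7}.\tag{15}$$
Applying Lemma 2 in each epoch with $m_*=\phi(\theta_*')$, and then Lemma 3, we get
$$1\le e^{4JN^6}\prod_{t<j}L_t^cR_t^{1-c}\quad\text{on }\mathcal E.\tag{16}$$

*Step 4: drift.* Let $\tilde V_0:=V(x_0)$ and $\tilde V_{t+1}:=V_{m_t}(X_{t+1})$. Suppose that $X_t\in\mathcal X$. At an active step, (11) and Assumption 3 or 4 give
$$\mathbb E[L_t\tilde V_{t+1}\mid\mathcal F_t]\le\lambda V_{m_t}(X_t)+b.$$
Here $V_{m_t}(X_t)=\tilde V_t$ if the step is not costly, and $V_{m_t}(X_t)\le\kappa\tilde V_t$ in any case. At an inactive step, Assumption 2 gives $\mathbb E[\tilde V_{t+1}\mid\mathcal F_t]\le\kappa^2\tilde V_t$.

Put $\gamma_t:=\lambda/\kappa^2$ at costly steps and $\gamma_t:=1$ otherwise. In all cases,
$$\mathbb E[\gamma_tL_t\tilde V_{t+1}\mid\mathcal F_t]\le\lambda\tilde V_t+b,\qquad\mathbb E[\gamma_tL_t\mid\mathcal F_t]\le1.$$
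By induction,
$$\mathbb E\Big[\chi_j\tilde V_j\prod_{t<j}\gamma_tL_t\Big]\le\lambda^jV(x_0)+b'.\tag{17}$$

Finally, (16) and the count in Step 2 imply
$$\mathbf 1_{\mathcal E}V(X_j)^c\le e^{CN^7\ln N}\Big(\chi_j\tilde V_j\prod_{t<j}\gamma_tL_t\Big)^c\Big(\prod_{t<j}R_t\Big)^{1-c}.$$
Take expectations, apply Hölder's inequality with (15) and (17), and add (14). ∎

**Proof of Theorems 1 and 3.** The algorithm restarts at every window, so Proposition 2 and (12) apply conditionally to each window that starts in $\mathcal X$. Fix $c'\in(c,c_*)$ and put $\lambda_1:=\lambda^{c'/4}$. Call a window *long* if $N>N_1$, where $N_1$ is a sufficiently large constant. In particular, we require $\sum_{h>N_1^8}\lambda_1^h\le1/2$.

A long window that starts at $x$ has $\ln V(x)>(N-1)^{16}$, and so $b'\le\lambda^{N^8}V(x)$. By Proposition 2 with exponent $c'$, the conditional mean of $\chi V^{c'}$ at its end is at most
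$$2e^{CN^7\ln N}\lambda^{c'N^8}V(x)^{c'}\le\lambda_1^{2N^8}V(x)^{c'}.$$
During any other window, this conditional mean is at most $\kappa^{N_1^8}e^{N_1^{16}}$, by (12).

Define $v_t:=\mathbb E[\chi_tV(X_t)^{c'}\mathbf 1_{\{\text{a window starts at }t\}}]$. Splitting according to the length $h$ of the preceding window gives, for some constant $B$ and all $t\ge1$,
$$v_t\le B+\sum_{N_1^8<h\le t}\lambda_1^{2h}v_{t-h}.$$
By induction, $v_t\le\lambda_1^tV(x_0)^{c'}+2B$.

It remains to treat times inside a window. If a window starts at time $s$ and $0\le j<N^8$, then
$$\mathbb E[\chi_{s+j}V(X_{s+j})^c\mid\mathcal F_s]\le C\lambda_1^{2j}\chi_sV(X_s)^{c'}.$$
This is immediate if $X_s\notin\mathcal X$ or if the window is not long. Otherwise it follows from Proposition 2 with exponent $c$, because
$$e^{CN^7\ln N}\lambda_1^{-2N^8}\le Ce^{(c'-c)(N-1)^{16}}\le CV(X_s)^{c'-c}.$$
Summing over the start of the window that contains $t$, we obtain
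$$\mathbb E[\chi_tV(X_t)^c]\le C\sum_{j\le t}\lambda_1^{2j}v_{t-j},$$
which gives (5). Lastly, $\mathbb P(T_{\rm exit}=t)\le\ell^{-c}\,\mathbb E[\chi_tV(X_t)^c]$. Summing over $1\le t\le T$ and enlarging $K$ gives (6). ∎

### 5.3 Lower Bounds and the Reduction to Perfect Information

**Proof of Lemma 1.** Relative to $\mathbb P_0$, the law of the trajectory under $\mathbb P_\theta$ has density $\exp(-\sum_{t<T}\langle\nabla_t,\phi(\theta)\rangle)$. By Jensen's inequality, its average under $\pi$ is at least $\exp(-\sum_{t<T}\langle\nabla_t,m\rangle)$. By (4), this is the density of $\mathbb P_\mu$ multiplied by $\exp(-\frac12\sum_{t<T}Z_t^\top\Sigma Z_t)$. ∎

**Proof of Theorem 2.** Suppose first that $\rho(\Theta)>0$. Choose $\rho'\in(0,\rho(\Theta))$ and $q\in(0,2)$ with $cq>2/(1+\rho')$. Put $\beta:=2\rho'/(1+\rho')$.

By Definition 1, there is a pair $m$ such that every $\theta\in\Theta$ admits $z$ with $|(\mu-\theta)^\top z|^2>\rho'z^\top\Sigma z$. After rescaling $z$, we have $|(\mu-\theta)^\top z|>\beta$ and $z^\top\Sigma z\le\beta^2/\rho'$. Let $\zeta$ be the direction of $(\mu-\theta)^\top z$. The inequality $\langle\zeta,(\mu-\theta)^\top z\rangle>\beta$ persists in a neighbourhood of $\theta$.

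By compactness, there are finitely many vectors $z_i$ and unit vectors $\zeta_i$ such that
$$z_i^\top\Sigma z_i\le\frac{4\rho'}{(1+\rho')^2}\ \text{ for all }i,\qquad\max_i\langle\zeta_i,(\mu-\theta)^\top z_i\rangle\ge\beta\ \text{ for all }\theta\in\Theta.\tag{18}$$
If $\rho(\Theta)=0$, take $\rho'=\beta=0$, $q\in(2/c,2)$, any pair $m$, any unit vector $\zeta_1$, and $z_1=0$. Then (18) holds again.

Let $\mathbb U$ be the set of indices, and define
$$f(x,i):=(|x|+\beta-1)\zeta_i-\mu^\top z_i,\qquad\psi(x,i):=z_i.$$
Let $\alpha(x,\theta)$ be the first index that attains the maximum in (18).

Assumption 2 holds because $|g_\theta(x,i)|\le|x|+C$. For $i=\alpha(x,\theta)$ we have $g_\theta(x,i)=|x|\zeta_i+v$, where $v$ is uniformly bounded and $\langle\zeta_i,v\rangle\le-1$. For $x\ne0$,
$$|g_\theta(x,i)+\xi|\le|x|-1+\langle\zeta_i,\xi\rangle+\frac{|v+\xi|^2}{2|x|}.$$
By dominated convergence,
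$$\limsup_{|x|\to\infty}\ \sup_{\theta\in\Theta}\frac{\mathbf EV(g_\theta(x,\alpha(x,\theta))+\xi)}{V(x)}\le e^{-q+q^2/2}<1.$$
This gives Assumption 3.

Now take any controller. Under the mean model, $X_{t+1}=(|X_t|+\beta-1)\zeta_{U_t}+W_{t+1}$. Hence
$$|X_r|\ge(\beta-1)r+\sum_{t<r}\langle\zeta_{U_t},W_{t+1}\rangle,$$
and the sum has law $\mathcal N(0,r)$. Let a finitely supported $\pi$ have pair $m$. Since $2-\beta=2/(1+\rho')$, Lemma 1 and (18) give
$$\int\mathbb P_\theta(|X_r|\ge r)\,d\pi\ge e^{-2\rho'r/(1+\rho')^2}\,\mathbb P\Big(\mathcal N(0,r)\ge\frac{2r}{1+\rho'}\Big)=e^{-2r/(1+\rho')-o(r)}.$$
The right side does not depend on the controller, and $2/(1+\rho')<cq$. This proves (7).

As $\pi$ has finite support, one $\theta$ satisfies the bound in (7) for infinitely many $r$. For these $r$ we have $\mathbb E_\theta V(X_r)^c\ge e^{\epsilon qr}$. ∎

**Proof of Theorem 4.** By rescaling $\theta$ and $\psi$, we may assume that $\Theta$ lies in the unit Frobenius ball and that $|\psi|\le\Delta$ with $\Delta\ge1$.

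*Lower bounds.* Clearly $\delta_{\rm kn}(\tau)\le\delta_{\rm ad}(\tau)$. Next, fix a controller for the adaptive problem and a $\tau$-schedule of moment pairs. The map $\pi\mapsto\int\phi\,d\pi$ is a continuous surjection between compact metric spaces, so it has a Borel right inverse $m\mapsto\pi_m$. Define a parameter schedule by drawing $\theta\sim\pi_m$ at the start of each block.

Condition on the seeds of the controller and of the moment schedule. The density of the trajectory relative to $\mathbb P_0$ is then the product over blocks of
$$\int\exp\Big(-\sum_{t\in\text{block}}\langle\nabla_t,\phi(\theta)\rangle\Big)d\pi_m.$$
Apply Jensen's inequality to each factor, as in Lemma 1. It follows that $\mathbb P(E)$ is at least the cost of the same controller in the moment game. Hence $\delta_{\rm mom}(\tau)\le\delta_{\rm ad}(\tau)$.

*Upper bounds.* Take a controller whose cost in the moment game is at most $\delta$ against all $\tau_0$-schedules. Run (3) on $\mathcal C=\Theta$ with dwell time $\tau_0$ and $\eta=(\tau_0\tau)^{-1/2}$, and pass its output $m_t$ to that controller. This defines an adaptive controller, and $m_t$ is itself a $\tau_0$-schedule.

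Let the true parameter follow any $\tau$-schedule. Apply Lemma 2 on each of its $\lceil T/\tau\rceil$ blocks, and Lemma 3(ii) at each step. The latter is allowed when $\tau\ge C\tau_0$. We obtain
$$1\le e^{4\lceil T/\tau\rceil/\eta}\prod_{t<T}L_t^cR_t^{1-c}.$$
Multiplying by $\mathbf 1_E$ and using Hölder's inequality,
$$\mathbb P(E)\le e^{C(T+\tau)\sqrt{\tau_0/\tau}}\Big(\mathbb E\Big[\mathbf 1_E\prod_{t<T}L_t\Big]\Big)^c.$$
The product of the factors $\mathcal L_t(\bar a)$ is the Gaussian density that changes the plant parameter to $\mu_t$. The last expectation is therefore the cost in the moment game against the schedule $m_t$, and is at most $\delta$. This proves (9).

For $\delta_{\rm kn}$, pass $\hat\theta(m_t)$ to a controller for the known-parameter problem, and use Lemma 3(i) as in Step 3 of Proposition 2. The product of the $L_t$ then changes the plant parameter to $\hat\theta(m_t)$, and the same argument applies.

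Every $2^{j+1}$-schedule is a $2^j$-schedule, so the limits that define $I_\bullet$ exist in $[0,\infty]$. In (9) and its counterpart for $\delta_{\rm kn}$, take logarithms and divide by $T$. Let $T$, then $\tau$, then $\tau_0$ tend to infinity, with $\tau$ and $\tau_0$ powers of two. Letting $c$ increase to its upper limit completes the proof. ∎

## 6 Conclusion

Under our noise, growth and drift assumptions, the worst-case cost of learning is determined by the geometry of the parameter set. Every fraction below $1/(1+\rho(\Theta))$ of the known-parameter exponent is retained by a certainty equivalence controller without excitation, and no larger fraction than $1/(1+\rho(\Theta))$ can be guaranteed by any controller. For bounded basis functions, Gaussian noise and rarely switching parameters, the exponent of each system equals that of a perfect-information game over moment pairs. With a constant parameter, we found the exponent in two examples. A general formula for that case remains open, as does the treatment of Lyapunov functions that are not comparable across parameters.
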